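# Branching on Items Cannot Replace Numerical Precision in Bin Packing, but Dense Rank-1 Cuts Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of the LP solver has been reported as the bottleneck of branch-cut-and-price algorithms for bin packing. We prove that it can make the difference between one node and exponentially many. For every $b$, we construct arbitrarily large instances, with $I$ items and capacity $O(b^4)$, whose exact Gilmore–Gomory bound rounds up to the optimum. Under tolerance $2^{-b}$, every tree that branches on the bin of a single item needs $2^{\Omega(I/b)}$ leaves. This covers Ryan–Foster branching and branching over accumulated resource consumption. It holds even with unlimited variable fixing and with all cuts on at most $cI/b$ rows, for a constant $c>0$. Conversely, on every instance, the rounded exact bound has a proof without branching under tolerance $1/(16I^3)$, if rank-1 cuts may use all rows. That proof uses variable fixing and $O(I\log I)$ cuts with $O(\log I)$-bit multipliers, which are obtained from an exact dual solution.

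## 1 Introduction

Exact algorithms for bin packing owe their success to the linear programming bound of Gilmore and Gomory [10]. This paper asks what that bound is worth in limited precision. The setting is the following:

- **Bin Packing Problem (BPP).** Each item of $\mathcal I=\{1,\dots,I\}$ has a positive integer weight $w_i\le Q$. The items must be split into as few bins of capacity $Q$ as possible.
- **Proof of optimality.** A packing with $K+1$ bins is known. The task is to show that $K$ bins are not enough.
- **Tolerance.** The LP solver cannot reject a point that violates the item constraints by a total of at most $\tau$.

Pessoa, Sadykov and Uchoa [17] solve the BPP by a Branch-Cut-and-Price (BCP) algorithm. It uses rank-1 cuts on three and four rows [16], path enumeration, safe dual bounds [14], and branching over accumulated resource consumption [8]. On the largest instances of Delorme, Iori and Martello [5], they identify the tolerance as the bottleneck: a tiny loss in the bound prevents a node from being pruned. Baldacci et al. [1] later designed a numerically exact algorithm for the BPP, and numerical safety in column generation remains an active subject [9]. Those benchmark classes have since been solved by specialized polynomial and pseudopolynomial algorithms [4], so they do not settle whether the bottleneck is inherent.

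One may hope that it is not. A node that just fails to be pruned is branched on, and a few branchings or cuts might supply the missing amount. We show that this hope fails, and we identify an ingredient that does compensate for low precision.

- **Theorem 1.** Suppose that branching is on the bin of a single item, the tolerance is $2^{-b}$, and cuts use at most $cI/b$ rows. Then $2^{\Omega(I/b)}$ leaves can be necessary on an instance that exact arithmetic closes at the root. The weights have only $O(\log b)$ bits, so large input numbers are not the cause.
- **Theorem 2.** Suppose that rank-1 cuts may use all rows. Then the rounded exact bound can always be proved under tolerance $1/(16I^3)$, by cuts and variable fixing alone. The same holds at every node obtained by branching over accumulated resource consumption.

For instances with at most five items per bin that exact arithmetic closes at the root, these results determine two worst-case thresholds up to a logarithmic factor. With cuts on a bounded number of rows, polynomial-size trees need $\Omega(I/\log I)$ bits of precision, and $O(I)$ bits suffice. With $O(\log I)$ bits, they need cuts on $\Omega(I/\log I)$ rows, and $I$ rows suffice.

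Exponential lower bounds for branch-and-bound go back to Jeroslow [15] and Chvátal [3]; see also [6]. They concern relaxations that are too weak, whereas our relaxation already proves optimality. The closest phenomenon we know is in proof complexity, where bounding the coefficients weakens Sherali–Adams proofs [12]. Our lower bound uses a Prover–Delayer argument [18], in its asymmetric form [2], and a digit encoding in the style of Garey and Johnson [7]. The upper bound uses the idea of scaling with variable fixing [20]. It is related to iterative refinement [11], some limits of which are studied in [13].

Section 2 reviews the algorithmic elements and defines the trees under study. Section 3 constructs the instances. Sections 4 and 5 prove the two theorems, and Section 6 discusses their scope.

## 2 Reviewing Branch-Cut-and-Price for Bin Packing

### 2.1 Formulation and Cuts

A *pattern* is a nonempty set of items of total weight at most $Q$. It is *full* if its weight is exactly $Q$. For a vector $y$ indexed by items, write $y(p)=\sum_{i\in p}y_i$. A node of the search tree is described by its set $F$ of allowed patterns. Its master LP is

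$$\min\sum_{p\in F}\lambda_p\quad\text{s.t.}\quad\sum_{p\ni i}\lambda_p=1\ \ (i\in\mathcal I),\qquad\lambda\ge0.\tag{1}$$

At the root all patterns are allowed, and the value of (1) is the Gilmore–Gomory bound.

**Definition 1.** A linear inequality is a *cut on $q$ rows* if there is a set $S$ of at most $q$ items such that it holds for every integer $\lambda\ge0$ with $\sum_{p\ni i}\lambda_p\le1$ for all $i\in S$.

The main examples are the rank-1 cuts

$$\sum_p\lfloor\rho(p)\rfloor\lambda_p\le\lfloor\rho(\mathcal I)\rfloor,\tag{2}$$

where $\rho\ge0$ has at most $q$ nonzero entries. Their limited-memory versions are also included, as are cuts of any higher rank on the same rows.

### 2.2 Tolerance

Let $0<\tau<1$, and let $e_i=1-\sum_{p\ni i}\lambda_p$ be the uncovered amount of item $i$.

**Definition 2.** A *$(\tau,q)$-solution* of a node $F$ is a vector $\lambda\ge0$, supported on $F$, that satisfies all cuts on $q$ rows and

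$$\sum_p\lambda_p\le K,\qquad e_i\ge0\ \ (i\in\mathcal I),\qquad\sum_ie_i\le\tau.$$

A solver with tolerance $\tau$ cannot prune a node that has such a solution.

The same is true of safe bounds computed from duals scaled to integers of absolute value less than $1/\tau$. Such a bound combines the item equations, with integer multipliers $y_i$, and nonnegative integer multiples of $\sum\lambda_p\le K$ and of cuts with integer data. The result is an inequality with nonnegative coefficients and right-hand side at most $-1$. On a $(\tau,q)$-solution, this right-hand side changes by at most $\sum_i|y_i|e_i<1$, which is a contradiction.

A sufficiently small tolerance is as good as exact arithmetic. Suppose that $F$ is closed under nonempty subsets and that (1) has finite value $z>K$. There is an optimal dual solution $\pi\in[0,1]^I$, since negative entries can be replaced by zero. A $(\tau,q)$-solution gives

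$$K\ge\sum_p\lambda_p\ge\sum_i\pi_i(1-e_i)\ge z-\tau.$$

If every pattern has at most $k$ items, Hadamard's inequality applied to an optimal basis gives

$$z-K\ge k^{-I/2}.\tag{3}$$

Thus $O(I\log k)$ bits suffice to prune the node.

### 2.3 Branching and Elimination

**Definition 3.** A *$(\tau,q)$-tree* is a finite rooted tree whose root allows all patterns. Each node $F$ is of one of the following kinds.

- **Leaf.** The node has no $(\tau,q)$-solution.
- **Elimination.** No $(\tau,q)$-solution has $\lambda_p=1$, and the only child is $F\setminus\{p\}$.
- **Branching on an item $i$.** The two children satisfy $F_1\cup F_2=F$, and both contain every pattern of $F$ that avoids $i$.

A branching may therefore ask any question about the bin of item $i$, regardless of its effect on pricing. We count only leaves, so eliminations and cuts are free. The definition covers the following elements.

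- *Branching over accumulated resource consumption* splits the interval of consumptions allowed immediately after item $i$. Every pattern survives in some child, and patterns that avoid $i$ survive in both.
- *Ryan–Foster branching* [19] asks whether the bin of $i$ contains $j$. In the affirmative child, a pattern containing $j$ but not $i$ can then be eliminated, since giving it value 1 forces $e_i=1$.
- *Branching on a single variable* $\lambda_p$ is obtained in the same way, using any $i\in p$.
- *Reduced-cost fixing*, including the removal of patterns in path enumeration, is a sequence of eliminations.

## 3 Ill-Conditioned Instances

Fix integers $h\ge2$ and $N\ge4000$. The construction makes a surplus of items pass through $h$ levels, halving at each one. The surplus never vanishes, but at the last level it is exponentially small.

A *type* is a triple $(\ell,\alpha,\beta)$ with $1\le\ell\le h$ and $\alpha,\beta\in\{0,1\}$. Put $\sigma=(-1)^{\alpha+\beta}$. The items are divided into the following classes.

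| Class | Number of items | Vector $v$ |
|---|---|---|
| $A_{0\alpha\beta}$ | $2N+2\sigma$ | $(1,\alpha,\beta,0,0,0)$ |
| $A_{\ell\alpha\beta}$, $0<\ell<h$ | $3N$ | $(1,\alpha,\beta,\ell,\ell^2,0)$ |
| $A_{h\alpha\beta}$ | $N$ | $(1,\alpha,\beta,h,h^2,0)$ |
| $U_{\ell\alpha}$, $1\le\ell\le h$ | $2N$ | $(-3,\,-3\alpha,\,0,\,2-3\ell,\,-2(\ell-1)^2-\ell^2,\,\ell)$ |
| $V_{\ell\beta}$, $1\le\ell\le h$ | $2N$ | $(0,0,-3\beta,0,0,-\ell)$ |

We have $|v_k|\le m_k$, where $m=(3,3,3,3h,3h^2,h)$. Let $M_1=1$, $M_{k+1}=16m_kM_k$ and $M=M_7$. An item with vector $v$ has weight $M+\sum_{k=1}^6v_kM_k$. Finally, set

$$Q=5M=O(h^4),\qquad K=4hN.$$

There are $I=20hN=5K$ items. A *tuple* of type $(\ell,\alpha,\beta)$ is an element of

$$U_{\ell\alpha}\times V_{\ell\beta}\times A_{\ell-1,\alpha\beta}\times A_{\ell-1,\alpha\beta}\times A_{\ell\alpha\beta}.$$

**Lemma 1.** *Any four items fit in a bin, and no six do. The full patterns are exactly the item sets of tuples with five distinct entries.*

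*Proof.* Each weight differs from $M$ by at most $(M_2+\dots+M_7)/16\le M/15$. Hence four items weigh less than $Q$ and six weigh more.

Let $d$ be the sum of the vectors of five items. They weigh $Q$ exactly when $\sum_kd_kM_k=0$. In that case the first nonzero $d_k$ would be divisible by $16m_k$, although $|d_k|\le5m_k$. So the condition is $d=0$, and every tuple satisfies it.

Conversely, suppose $d=0$. By coordinate 1, there are three $A$-items for each $U$-item. Coordinate 6 excludes five $V$-items. There are therefore three $A$-items, one $U$-item and one $V$-item, and coordinate 6 shows that the last two have the same level $\ell$. Coordinates 2 and 3 show that all indices $\alpha$ agree, and likewise all indices $\beta$.

Subtract $\ell-1$ from the levels of the three $A$-items. By coordinates 4 and 5, the resulting integers have sum 1 and sum of squares 1. They are therefore $0,0,1$. ∎

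**Lemma 2.** *The Gilmore–Gomory bound exceeds $K$, and the optimum is $K+1$.*

*Proof.* Try to form $N$ full bins of each type. This uses every class exactly, except at level 0. There, $A_{000}$ and $A_{011}$ each have two items left over, while $A_{001}$ and $A_{010}$ each lack two items. Leave the missing places empty and put the four leftover items in one more bin. This gives a packing with $K+1$ bins.

The leftover items have the same vector sum as the missing ones, so the total weight is $KQ$. A solution of (1) with value at most $K$ can therefore use only full patterns. Fix $\alpha,\beta$, and let $t_\ell$ be its total value on type $(\ell,\alpha,\beta)$. The equations of the $A$-classes give

$$2t_1=2N+2\sigma,\qquad t_\ell+2t_{\ell+1}=3N\ \ (1\le\ell<h),\qquad t_h=N.$$

The first two conditions imply $t_\ell=N+\sigma(-1/2)^{\ell-1}$, which contradicts the third. ∎

The weights can also be made pairwise distinct. Replace $w_i$ by $6Iw_i+i$ and $Q$ by $6IQ+5I$. Since a pattern has at most five items, the set of patterns does not change.

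## 4 Branching under a Tolerance

We will follow one path of the tree, maintaining a few fixed bins and a large supply of patterns on the other items. The first lemma shows that a large supply can be used evenly.

**Lemma 3.** *Let $Y_1,\dots,Y_5$ be nonempty finite sets, let $x$ be uniform in their product, and let $E$ be a subset of the product. Suppose that $\Pr(x\in E\mid x_k=a)\ge17/18$ for all $k$ and $a\in Y_k$. Then some function $\omega$ with values in $[0,2]$ vanishes outside $E$ and satisfies $\mathbb E[\omega(x)\mid x_k=a]=1$ for all $k$ and $a$.*

*Proof.* Start with $\omega=\mathbf 1_E$. Define the residuals $r_k(a)=1-\mathbb E[\omega\mid x_k=a]$, and let $\varepsilon$ be their largest absolute value. Initially $\varepsilon\le1/18$. All five functions $r_k$ have the same mean $\bar r$. Hence

$$g(x)=\sum_{k=1}^5r_k(x_k)-4\bar r$$

satisfies $\mathbb E[g\mid x_k=a]=r_k(a)$ and $|g|\le9\varepsilon$.

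Add $g\mathbf 1_E$ to $\omega$. The new residuals are $\mathbb E[g(1-\mathbf 1_E)\mid x_k=a]$, of absolute value at most $9\varepsilon/18=\varepsilon/2$. Repeating this step, the functions converge and the residuals tend to zero. The total change at any point is at most $9\cdot\frac1{18}\cdot2=1$. ∎

Let $\mathcal B$ be a family of disjoint full patterns, called *fixed bins*, and let $\mathcal X$ be a set of *deleted* tuples. An item is *free* if it is in no fixed bin. A tuple is *live* if it is not deleted and consists of five distinct free items. A *slot* of an item is the set of all tuples of a given type that have this item in a given position.

Every class has between $N$ and $3N$ items. Every item occurs in at most two types and has at most three slots.

If $|\mathcal B|\le N/400$, then at most a fraction $1/200$ of each class is not free. At most a fraction $1/N$ of the tuples in a slot repeat an item. Since $1/50+4/200+1/N<1/18$, we obtain:

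> (∗) If $|\mathcal B|\le N/400$ and at most a fraction $1/50$ of a slot of a free item is deleted, then at least a fraction $17/18$ of that slot is live.

**Lemma 4.** *Let $\tau\ge40\cdot2^{-h}$ and $q\le N/60$. Suppose that $|\mathcal B|\le N/400$ and that at most a fraction $1/50$ of each slot of each free item is deleted. If a node allows all fixed bins and the patterns of all live tuples, then it has a $(\tau,q)$-solution with value 1 on every fixed bin.*

*Proof.* For a type $\theta=(\ell,\alpha,\beta)$, put

$$t_\theta=\begin{cases}N+\sigma(-1/2)^{\ell-1},&\ell<h,\\ N-2^{1-h},&\ell=h.\end{cases}$$

Taking $t_\theta$ bins of each type demands no more items from a class than it has. Indeed, the demand on $A_{h-1,\alpha\beta}$ is

$$3N+\sigma(-1/2)^{h-2}-2^{2-h}\le3N.$$

The classes of level $h$ have demand below their size, and all other classes have demand equal to their size. Moreover, $\sum_\theta t_\theta=K-8\cdot2^{-h}$.

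Give value 1 to each fixed bin, and let $f_\theta$ count the fixed bins of type $\theta$. For each type, apply Lemma 3, taking $Y_k$ to be the free items for position $k$ and $E$ the live tuples. Its hypothesis follows from (∗). Give a live tuple $x$ the value

$$\frac{(t_\theta-f_\theta)\,\omega(x)}{|Y_1|\cdots|Y_5|},$$

and give each pattern on free items the sum of the values of its tuples.

The remaining demand on each class is now spread uniformly over its free items, so $e_i\ge0$ for every item. Also $\sum\lambda_p=K-8\cdot2^{-h}$. All patterns used have five items, so $\sum e_i=40\cdot2^{-h}\le\tau$.

It remains to verify the cuts. Two distinct free items occur together in at most two types, with at most two choices of positions in each. The total value of the patterns containing both is therefore at most

$$4\cdot\frac{2(N+1)}{(0.995N)^2}\le\frac{12}{N}.$$

Let $|S|\le q$. Call a pattern on free items *multiple* if it contains at least two items of $S$. The multiple patterns through any item of $S$ have total value at most $12q/N\le1/5$.

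We assign to each pattern $p$ a set $J_p\subseteq[0,1)$ of measure $\lambda_p$, so that patterns sharing an item of $S$ receive disjoint sets.

1. Treat the multiple patterns greedily. Those sharing an item of $S$ with a given one, including itself, have total value at most $5\cdot\frac15$. Thus there is always room.
2. Treat the patterns on free items with exactly one item $i$ in $S$. There is room because $e_i\ge0$.
3. Give each fixed bin all of $[0,1)$. The remaining patterns avoid $S$ and receive arbitrary sets of the right measure.

For a uniform $\xi\in[0,1)$, the vector $(\mathbf 1[\xi\in J_p])_p$ is integer, covers each item of $S$ at most once, and has expectation $\lambda$. Hence $\lambda$ satisfies every cut associated with $S$. ∎

**Theorem 1.** *For all integers $b\ge1$ and $N\ge4000$, there is a BPP instance with $I=20(b+6)N$ items, capacity $O(b^4)$ and at most five items per bin, such that:*

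1. *the Gilmore–Gomory bound rounds up to the optimum $K+1$;*
2. *every $(\tau,q)$-tree with $\tau\ge2^{-b}$ and $q\le N/60$ has more than $\exp\bigl(N/(2\cdot10^6)\bigr)$ leaves.*

*The same holds with pairwise distinct weights and capacity $O(Ib^4)$.*

*Proof.* Take the instance of Section 3 with $h=b+6$, so that $40\cdot2^{-h}\le\tau$. Part 1 is Lemma 2.

Suppose that a tree has $L\le\exp(N/(2\cdot10^6))$ leaves. Give each tuple a mass equal to the reciprocal of the number of tuples of its type, and write $\mu$ for total mass. Every slot has mass between $1/(3N)$ and $1/N$. The tuples containing a given item have mass at most $3/N$.

Call an item *damaged* if more than a fraction $1/100$ of one of its slots is deleted. We walk down from the root, starting with $\mathcal B=\mathcal X=\emptyset$ and only enlarging these sets. We maintain four conditions:

- (a) The current node allows all fixed bins and the patterns of all live tuples.
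- (b) Its subtree has at most $L\exp(-N\mu(\mathcal X)/3)$ leaves.
- (c) Every fixed bin contains a damaged item.
- (d) No free item is damaged.

Conditions (b) and (c) keep $\mathcal B$ small. A subtree has at least one leaf, so (b) gives $\mu(\mathcal X)\le3\ln L/N$. By (c), there are $|\mathcal B|$ different slots, each with deleted mass at least $1/(300N)$. Every tuple lies in five slots. Therefore $|\mathcal B|\le4500\ln L$, and since $N\ge4000$,

$$|\mathcal B|+1\le N/400.\tag{4}$$

We show that the walk can always continue, which contradicts the finiteness of the tree.

*Leaves.* By Lemma 4, the current node has a $(\tau,q)$-solution. It is not a leaf.

*Elimination of $p$.* Suppose that $p$ is a fixed bin or the pattern of a live tuple. By (4), Lemma 4 applies to $\mathcal B\cup\{p\}$ and gives a solution with $\lambda_p=1$. Thus an eliminated pattern is of neither kind, and all four conditions hold at the child.

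*Branching on an item that is not free.* Go to a child that allows its fixed bin. The other fixed bins and all live tuples avoid the item, so the conditions are preserved.

*Branching on a free item $i$.* By (∗), the set $T$ of live tuples containing $i$ is nonempty. Partition it into $T_1,T_2$, so that child $k$ allows the patterns of $T_k$. Let $L_1,L_2$ count the leaves below the two children. For some $k$,

$$\frac{L_k}{L_1+L_2}\le\frac{\mu(T_k)}{\mu(T)}=1-\frac{\mu(T_{3-k})}{\mu(T)}\le\exp\bigl(-N\mu(T_{3-k})/3\bigr).$$

In particular, $T_k\ne\emptyset$. Go to child $k$ and delete $T_{3-k}$. Conditions (a)–(c) still hold.

We now restore (d). If $i$ has become damaged, first fix the pattern of a tuple in $T_k$. Next, consider any other free item. At most a fraction $2/N$ of each of its slots contains $i$. So its deleted fraction in each slot is at most $1/100+2/N\le1/50$. By (∗) and (4), it belongs to a live tuple.

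While a damaged free item remains, fix the pattern of a live tuple containing it. Each fixing preserves (a)–(c), and hence (4), so the next one is possible. When this process ends, (d) holds.

Finally, the version with distinct weights has the same patterns, and therefore the same LP and the same trees. ∎

Two choices of parameters give the lower thresholds stated in the introduction.

- Take $N$ to be a sufficiently large multiple of $\log b$. For fixed $k$ and $q$, a tree with at most $I^k$ leaves then requires $\log_2(1/\tau)>b=\Omega(I/\log I)$. By (3), $O(I)$ bits close the root.
- Take $b$ to be a sufficiently large multiple of $\log N$. For fixed $k$ and $\tau\ge I^{-k}$, a tree with polynomially many leaves then requires $q>N/60=\Omega(I/\log I)$.

## 5 Rank-1 Cuts over All Rows

We now show that the restriction on the number of rows is essential.

Consider the root, or a node obtained by branching over accumulated resource consumption. Each item $i$ has an interval $[l_i,u_i]\subseteq[0,Q]$ with integer ends. The *state graph* has as vertices the pairs $(i,t)$ reachable from the source $(0,0)$, together with a sink. Its arcs are:

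- an arc from $(i-1,t)$ to $(i,t)$, which skips item $i$;
- an arc from $(i-1,t)$ to $(i,\max\{l_i,t+w_i\})$, which packs item $i$, whenever this maximum is at most $u_i$;
- an arc from each $(I,t)$ to the sink.

Each allowed pattern corresponds to one source–sink path, which has $I+1$ arcs. The allowed patterns are closed under nonempty subsets.

The proof reads an optimal dual solution one binary digit at a time. Eliminations keep the scaled reduced costs small. They are then determined by their residues modulo a small number, and a rank-1 cut can compute those residues without the leading digits.

**Theorem 2.** *Suppose that the master LP of such a node has value greater than $K$, and let $\tau\le1/(16I^3)$. Then a sequence of eliminations, valid for $(\tau,I)$-solutions, leads to a leaf. The eliminations and the final pruning can be justified using $O(I\log I)$ rank-1 cuts (2), whose multipliers lie in $[0,1)$ and have a common denominator of at most $8I^3$.*

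*Proof.* If some item is in no allowed pattern, the node is already a leaf. Otherwise the LP has a finite value $z>K$ and an optimal dual solution $\pi\in[0,1]^I$.

For a state $v$, let $\varphi(v)$ be the largest total $\pi$-value of the items packed on a path from the source to $v$. Set $\varphi(\text{sink})=1$. For $j\ge0$, put $y^j_i=\lfloor2^j\pi_i\rfloor$. For an arc $a=(v,v')$, let $y^j_a=y^j_i$ if $a$ packs $i$, and $y^j_a=0$ otherwise. Define the integers

$$s^j_a=\lfloor2^j\varphi(v')\rfloor-\lfloor2^j\varphi(v)\rfloor-y^j_a,\qquad r^j=2^jK-y^j(\mathcal I).$$

The definition of $\varphi$, dual feasibility and superadditivity of the floor give $s^j_a\ge0$. The sum of these numbers along the path of a pattern $p$ is $s^j(p)=2^j-y^j(p)$. Since $\lfloor2x\rfloor-2\lfloor x\rfloor\in\{0,1\}$ and $\lfloor x\rfloor>x-1$, we have

$$s^{j+1}_a\le2s^j_a+1,\qquad r^{j+1}\ge2r^j-I,\qquad r^j<I-2^j(z-K).\tag{5}$$

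Let $c=3I^2$, and choose $D=2^d$ with $4I^3<D\le8I^3$. In round $j=d,d+1,\dots$, we prove that every $(\tau,I)$-solution of the current node satisfies

$$\sum_ps^j(p)\lambda_p\le r^j+D\tau<r^j+1.\tag{6}$$

If $r^j<0$, this shows that the node is a leaf. Otherwise it allows us to eliminate every pattern whose path has an arc with $s^j_a>r^j$. We do so and start the next round.

The first round needs no cut, because

$$\sum_ps^d(p)\lambda_p=D\sum_p\lambda_p-\sum_iy^d_i(1-e_i)\le r^d+D\tau.$$

Now let $j>d$. The previous round had $0\le r^{j-1}\le I-1$. By (5), every arc of a surviving pattern has $s^j_a\le2I-1$. Hence

$$0\le s^j(p)\le(I+1)(2I-1)\le c,\qquad -I\le r^j<I.$$

Let $g_i\in\{0,\dots,D-1\}$ be the residue of $y^j_i+c$ modulo $D$. As $D$ divides $2^j$,

$$g(p)\equiv c|p|-s^j(p),\qquad g(\mathcal I)\equiv cI-r^j\pmod D.$$

For surviving patterns, both right-hand sides lie in $[0,D)$. Therefore the cut (2) with $\rho=g/D$, multiplied by $D$, reads

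$$\sum_p\bigl(g(p)-c|p|+s^j(p)\bigr)\lambda_p\le g(\mathcal I)-cI+r^j.\tag{7}$$

Substituting $\sum_{p\ni i}\lambda_p=1-e_i$ gives

$$\sum_ps^j(p)\lambda_p\le r^j+\sum_i(g_i-c)e_i\le r^j+D\tau,$$

which is (6).

By (5), the process stops no later than the first round with $2^j(z-K)\ge I$. By (3), this takes $O(I\log I)$ rounds. ∎

These dense cuts preserve pseudopolynomial pricing. Each round removes arcs from the state graph. On the surviving patterns, the coefficient in (7) is a sum of $O(\log I)$-bit integers attached to arcs. Pricing thus remains a shortest path problem in an acyclic graph with $O(IQ)$ arcs, although dominance between different states may be lost.

Theorem 2 can also be applied at every leaf of an exact branch-and-price tree that branches over accumulated resource consumption. The result is a $(1/(16I^3),I)$-tree with the same number of leaves.

## 6 Conclusions

The numerical bottleneck reported in [17] has a worst-case counterpart. No rule for branching on items, no choice of cuts on few rows and no amount of variable fixing removes it. In contrast, rank-1 cuts over all rows, combined with variable fixing, prove the rounded exact bound with logarithmic precision.

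The results have three limits.

- Theorem 1 is asymptotic and its constants are large. It makes no claim about the benchmark instances of [5].
- It does not cover dominance or symmetry arguments, branching on sums over many items, or a final MIP solver that generates dense cuts. Our instances contain large classes of interchangeable items, even when their weights are distinct.
- Theorem 2 establishes that a low-precision proof exists. Its multipliers are digits of an exact dual solution, and we do not show how to find them with a floating-point solver alone.

Finding such cuts from approximate duals is a natural next step. It also remains open whether the exponent $I/b$ in Theorem 1 can be improved when $b$ grows with $I$ and the capacity stays polynomial.
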